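# Necessary and Sufficient Conditions for the Convergence of NDCG-Type Ranking Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which discount functions make an NDCG-type measure converge as the number of documents grows. We assume i.i.d. documents, finitely many relevance levels, and a fixed nonincreasing discount $D$ with partial sums $Z(n)$. Earlier work classified discounts by their rate of decay. We show that the rate does not decide convergence, and that the deciding quantity is the index $\rho=\lim nD(n)/Z(n)$. (i) The measure converges for all distributions and ranking functions if and only if $\rho$ exists and is positive. The limit is then independent of the ranking function exactly when $\rho=1$. (ii) Call a model regular if its average gain over the top scores has a limit. All regular models converge in probability if and only if $\rho$ exists and $Z(n)\to\infty$. For almost sure convergence the second condition becomes $Z(\log\log n)=o(Z(n))$, and for uniform convergence over uniformly regular VC classes it becomes $Z(\log n)=o(Z(n))$. (iii) If $\rho$ does not exist and labels are binary, convergence fails for every model whose relevance curve is continuous, nonincreasing and nonconstant. This happens, for example, when the standard logarithmic discount is rounded up to powers of two.

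## 1. Introduction

A Web search engine may rank millions of documents for a query, while its ranking model is chosen on a benchmark with far fewer. The choice is usually made with a position-discounted measure such as NDCG (Järvelin and Kekäläinen, 2002). For the benchmark value to say something about the deployed system, the measure should settle down as documents are added.

He et al. (2010) introduced this convergence question and proposed three types of discount. Their main theorem states that:

- $D(r)=o(r^{-1-\epsilon})$ for some $\epsilon>0$ gives no convergence;
- $D(r)=\Omega(r^{-\epsilon})$ for all $\epsilon>0$ gives convergence to 1;
- $D(r)=\Theta(r^{-\alpha})$ with $0<\alpha\le1$ gives a limit that depends on the model.

The strongest later results we know are those of Wang et al. (2013). They prove almost sure convergence to 1 for $1/\log(1+r)$, convergence in probability for the exact powers $r^{-\alpha}$, $0<\alpha\le 1$, when the relevance curve is continuous, and non-convergence for summable discounts with noisy labels. They also study distinguishability and cut-offs that grow with $n$, which we do not consider.

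Neither paper gives a necessary and sufficient condition. Discounts such as $1/(r\log(r+1))$ belong to none of the three types, and He et al. leave uniform convergence as future work. Moreover, as we will see, their statements for the whole $\Omega$ and $\Theta$ classes are false.

We treat every nonincreasing discount. Write $Z(n)=\sum_{r\le n}D(r)$, and call $\rho=\lim nD(n)/Z(n)$ the index of $D$. There are three situations.

(1) *The index is positive.* Every model converges almost surely, and uniformly over VC classes. No continuity or density assumption is needed, and scores may be tied.

(2) *The index is zero.* Some model fails to converge. For regular models, which include all models with continuous relevance curves, we find the exact conditions for convergence in probability, almost sure convergence and uniform convergence. The three conditions are different. For regular models in which both extreme labels persist at the top of the list, we also compute the almost sure upper and lower limits.

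(3) *The index does not exist.* Some regular model fails to converge. With binary labels, so does every model with a continuous, nonincreasing, nonconstant relevance curve.

Several ingredients come from earlier work. The index is that of Karamata's theory of regular variation (Bingham et al., 1987). The convergence in (1) is close to the strong laws of van Zwet (1980) and Dudkina and Gribkova (2020) for weighted order statistics and their concomitants. Clémençon et al. (2021) prove uniform laws for rank statistics with a fixed score-generating function. In situation (2) the measure resembles a nearest neighbor regression estimate, and the scales $1$, $\log\log n$ and $\log n$ are familiar from the study of such estimates (Devroye, 1982). Situation (3) rests on a statement in the style of Drasin and Shea (1976), which we derive from a theorem of Deny (1960). Our contribution is the exact classification, in particular its necessity statements and the results in (2) and (3).

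Section 2 introduces the measures and Section 3 the notions of convergence. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Ranking Measures

Labels lie in $\{0,\dots,L-1\}$ with $L\ge2$. The gain function $G$ is strictly increasing and $G(0)=0$. The discount satisfies $D(1)\ge D(2)\ge\dots\ge0$ and $D(1)>0$, and does not depend on $n$.

A ranking function $f$ sorts a dataset $S_n=\{(X_i,Y_i)\}_{i\le n}$ by decreasing score. Each document carries an independent uniform key $\xi_i\in(0,1)$, and ties are broken by increasing key. If $V_{(r)}$ is the gain at position $r$, the measure is

$$M(f,S_n)=\frac1{N_n}\sum_{r=1}^nD(r)V_{(r)}.$$

Here $N_n$ is the value of the sum for the ideal ranking, and $M=0$ if $N_n=0$. The choice $D(r)=1/\log(1+r)$ gives standard NDCG. Truncated and exponential discounts give NDCG@$k$ and measures of NERU type.

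We extend $Z$ to real arguments by $Z(t)=\int_0^tD(\lceil x\rceil)\,dx$. This function is concave and nondecreasing with $Z(0)=0$, so

$$\min(1,u)\le \frac{Z(ut)}{Z(t)}\le\max(1,u)\qquad(u,t>0).\tag{1}$$

## 3. Convergence of Ranking Measures

A *model* consists of a distribution of $(X,Y)$, with $X$ in a Euclidean space and $P(Y>0)>0$, together with a measurable real function $f$. The dataset $S_n$ is formed by the first $n$ terms of an i.i.d. sequence.

A *VC class* is a family $\mathcal F$ of ranking functions whose level sets $\{f\ge s\}$ have finite VC dimension. We take such classes to be countable, to avoid questions of measurability.

**Definition 1** *A model converges if $M(f,S_n)$ tends in probability to a constant $M(f)$. It converges almost surely if this limit holds with probability one. Under a given distribution, a class $\mathcal F$ converges uniformly if $\sup_{f\in\mathcal F}|M(f,S_n)-M(f)|\to0$ in probability. Convergence is trivial if, under every distribution, $M(f)$ does not depend on $f$.*

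Let $\ell$ be the highest label of positive probability. Scaling $G$ does not change $M$, so we assume $G(\ell)=1$. Put $V=G(Y)$, and for $1\le l\le \ell$ put $g_l=G(l)-G(l-1)$ and $p_l=P(Y\ge l)$. Thus $\sum_lg_l=1$.

The *population rank* of a document with score $s$ and key $\xi$ is

$$U=P(f(X)>s)+\xi\,P(f(X)=s).$$

It is uniform on $(0,1)$, and almost surely the list is sorted by increasing $U$. The *relevance curve* and its integral are

$$m(u)=\mathbf E[V\mid U=u],\qquad A(u)=\mathbf E[V\mathbf 1\{U\le u\}].$$

**Definition 2** *A model is regular if $\gamma=\lim_{u\downarrow0}A(u)/u$ exists. A class is uniformly regular if this limit, which may depend on $f$, is approached uniformly over the class. A model is monotone if $m$ has a version that is continuous, nonincreasing and nonconstant on $[0,1]$.*

Continuity of $m$ at $0$ implies regularity. The optimal ranking function $f(x)=\mathbf E[V\mid X=x]$ gives a monotone model whenever the support of $f(X)$ is a nondegenerate interval, since $m$ is then its continuous decreasing quantile function.

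In the *coin model* with parameter $p\in(0,1)$, the label is independent of $X$, and equals $L-1$ with probability $p$ and $0$ otherwise. This model is regular, with $m\equiv p$.

## 4. Main Results

We first state the classification and the common tools. Sections 4.1 to 4.3 analyze the three kinds of discount, and Section 4.4 assembles the proof.

**Definition 3** *A discount has index $\rho$ if $nD(n)/Z(n)\to\rho$. Necessarily $\rho\in[0,1]$.*

The logarithmic discount has index 1, and $r^{-\alpha}$ has index $1-\alpha$ for $0<\alpha\le1$. A summable discount has index 0, because monotonicity gives $nD(n)\to0$.

**Theorem 4** *Fix $L$, $G$ and $D$ as in Section 2.*

*(1) Every model converges if and only if $D$ has a positive index. The convergence is then trivial if and only if the index is 1.*

*(2) Every regular model converges if and only if $D$ has an index and $Z(n)\to\infty$.*

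*(3) Every regular model converges almost surely if and only if $D$ has an index and $Z(\log\log n)=o(Z(n))$.*

*(4) Every uniformly regular VC class, under every distribution, converges uniformly if and only if $D$ has an index and $Z(\log n)=o(Z(n))$.*

The analysis uses two lemmas. The first is classical.

**Lemma 5** *$D$ has index $\rho$ if and only if $Z(ut)/Z(t)\to u^\rho$ as $t\to\infty$ for every $u>0$. In that case $\log Z(t)/\log t\to\rho$. Moreover, $D$ has an index whenever $Z(pn)/Z(n)$ converges for every $p\in(0,1)$.*

The second says that only a short head of the list can fluctuate appreciably, whatever the discount. Define

$$m_{n,r}=n\Big(A\big(\tfrac rn\big)-A\big(\tfrac{r-1}n\big)\Big)\in[0,1],\qquad R_n(K)=\sum_{K<r\le n}D(r)\big(V_{(r)}-m_{n,r}\big).$$

**Lemma 6** *Let $\epsilon\in(0,1)$. For every discount and every distribution, the following hold.*

*(a) For each $f$, $\sup_nP\{|R_n(K)|>2\epsilon Z(n)\}\to0$ as $K\to\infty$.*

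*(b) There is $C>0$ such that for each $f$, almost surely, $|R_n(\lceil C\log\log n\rceil)|\le2\epsilon Z(n)$ for all large $n$.*

*(c) For each VC class there is $C>0$ such that, almost surely, $\sup_{f\in\mathcal F}|R_n(\lceil C\log n\rceil)|\le2\epsilon Z(n)$ for all large $n$.*

The deterministic counterparts of the numerator and denominator of $M$ are

$$J(t)=\int_0^1m(u)\,tD(\lceil tu\rceil)\,du,\qquad I(t)=\sum_{l=1}^{\ell}g_lZ(p_lt).$$

Note that $J(n)=\sum_{r\le n}D(r)m_{n,r}\le Z(n)$, and that $p_\ell Z\le I\le Z$ by (1).

**Corollary 7** *The difference $M(f,S_n)-J(n)/I(n)$ tends to zero*

*(a) in probability, if $Z(n)\to\infty$;*

*(b) almost surely, if $Z(\log\log n)=o(Z(n))$;*

*(c) almost surely and uniformly over each VC class, if $Z(\log n)=o(Z(n))$.*

**Proof** We have $N_n=\sum_lg_lZ(\#\{i\le n:Y_i\ge l\})$, which does not depend on $f$. The strong law of large numbers and (1) give $N_n/I(n)\to1$ almost surely. The numerator of $M$ differs from $J(n)$ by at most $Z(K)+|R_n(K)|$. Divide by $Z(n)$, apply the corresponding part of Lemma 6, and let $\epsilon\to0$ along a sequence. ∎

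In particular, when $Z(n)\to\infty$, an individual model converges if and only if $J(n)/I(n)$ does.

### 4.1 Analysis of Discount Functions with Positive Index

**Theorem 8** *If $D$ has index $\rho>0$, then every model converges almost surely, with*

$$M(f)=\frac{\rho\int_0^1m(u)u^{\rho-1}\,du}{\sum_lg_lp_l^{\rho}}.$$

*Almost surely the convergence is uniform over any given VC class. It is trivial if and only if $\rho=1$.*

**Proof** By Lemma 5, $Z(\log n)=o(Z(n))$, so Corollary 7(b) and (c) apply. The same lemma gives $I(n)/Z(n)\to\sum_lg_lp_l^\rho$. For $u\in(0,1)$,

$$\frac{nD(\lceil nu\rceil)}{Z(n)}=\frac1u\cdot\frac{nuD(\lceil nu\rceil)}{Z(nu)}\cdot\frac{Z(nu)}{Z(n)}\longrightarrow\rho u^{\rho-1}.$$

The left side and the limit are probability densities on $(0,1)$, so the convergence holds in $L^1$ by Scheffé's lemma. Hence $J(n)/Z(n)\to\rho\int_0^1 m(u)u^{\rho-1}du$, uniformly over all measurable $m$ with values in $[0,1]$.

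If $\rho=1$, the numerator and denominator of $M(f)$ both equal $\mathbf EV$. If $\rho<1$, let $X$ be uniform on $(0,1)$, with $Y=L-1$ for $X>1/2$ and $Y=0$ otherwise. Then $f(x)=x$ has limit $1$, while $f(x)=-x$ has limit $2^\rho-1<1$. ∎

### 4.2 Analysis of Discount Functions with Index Zero

With index zero, almost all of the weight lies on a vanishing fraction of the list. The modes of convergence then separate.

**Theorem 9** *Let $D$ have index 0, and put $\theta=\limsup_n Z(\log\log n)/Z(n)$.*

*(1) If $Z(n)\to\infty$, every regular model converges to $\gamma$. If $Z$ is bounded, the coin model with $p=1/2$ does not converge.*

*(2) Suppose a model is regular and $\liminf_{u\downarrow0}P(Y=y\mid U\le u)>0$ for $y=0$ and for $y=\ell$. Then, almost surely,*

$$\liminf_nM(f,S_n)=(1-\theta)\gamma,\qquad\limsup_nM(f,S_n)=(1-\theta)\gamma+\theta.$$

*(3) Take the coin model with $p=1/2$ and $X$ uniform on the unit circle. Let $\mathcal F$ consist of the nonzero linear functions with rational coefficients. Then $\mathcal F$ is a uniformly regular VC class, and*

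$$\sup_{f\in\mathcal F}M(f,S_n)-\frac12-\frac{Z(\log n)}{2Z(n)}\xrightarrow{\ p\ }0.$$

The non-convergence in part (1) is known (He et al., 2010; Wang et al., 2013). For the remaining statements we need two more lemmas.

**Lemma 10** *Let $D$ have index 0 and let $c>0$. For a regular model, $J(n)/I(n)\to\gamma$, and with $k_n=\lfloor c\log\log n\rfloor$ we have, almost surely,*

$$M(f,S_n)=\gamma+\frac1{Z(n)}\sum_{r\le k_n}D(r)\big(V_{(r)}-\gamma\big)+o(1).\tag{2}$$

*For a uniformly regular VC class, both statements hold uniformly in $f$, with $k_n=\lfloor c\log n\rfloor$.*

**Lemma 11** *Suppose $\liminf_{u\downarrow0}P(Y=y\mid U\le u)>0$. Then there is $c>0$ with the following property. With probability tending to one as $T\to\infty$, there is $n\in[\sqrt T,T]$ such that the top $\lfloor c\log\log T\rfloor$ documents of $S_n$ all have label $y$.*

**Proof of Theorem 9** (1) The first claim follows from Corollary 7(a) and Lemma 10. If $Z$ is bounded, then $N_n\to Z(\infty)$ almost surely. In the coin model the gains $V_{(r)}$ are independent fair bits. Thus $M$ converges in law to a variable of variance $\sum_rD(r)^2/(4Z(\infty)^2)>0$.

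(2) Since $0\le V_{(r)}\le1$, formula (2) with $c=1$ shows that $\liminf M\ge(1-\theta)\gamma$ and $\limsup M\le\gamma+(1-\gamma)\theta$.

For the reverse bounds, choose $T_i\to\infty$ with $Z(\log\log T_i)/Z(T_i)\to\theta$. Apply Lemma 11 with $y=\ell$, and use its constant $c$ in (2). The probabilities of the events in that lemma tend to one, so almost surely they occur for infinitely many $T_i$. At the corresponding sizes $n\in[\sqrt{T_i},T_i]$, the top $k_n$ gains all equal 1. Therefore

$$M(f,S_n)=\gamma+(1-\gamma)\frac{Z(k_n)}{Z(n)}+o(1).$$

Here $k_n\sim c\log\log T_i$, so $Z(k_n)\sim Z(\log\log T_i)$ by Lemma 5. Also $Z(n)\le Z(T_i)$. Hence $\limsup M\ge\gamma+(1-\gamma)\theta$. The same argument with $y=0$ gives $\liminf M\le\gamma-\gamma\theta$.

(3) Half-planes have finite VC dimension, and $m\equiv1/2$ for every $f$. Put $k_n=\lfloor\frac12\log n\rfloor$, order the points by angle, and form $\lfloor n/k_n\rfloor$ disjoint groups of $k_n$ consecutive points. As in the classical analysis of long runs (Erdős and Rényi, 1970), the probability that no group is entirely relevant is $(1-2^{-k_n})^{\lfloor n/k_n\rfloor}\to0$.

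A group is ranked strictly above all other points by the direction through the midpoint of its arc, and hence also by a nearby rational direction. So, with probability tending to one, some $f\in\mathcal F$ gives the sum in (2) its largest possible value $Z(k_n)/2$. Finally, $Z(k_n)\sim Z(\log n)$. ∎

The next theorem shows that regularity is exactly the assumption that these discounts require.

**Theorem 12** *(1) For every discount of index 0, some model does not converge.*

*(2) A model converges under every non-summable discount of index 0 if and only if it is regular.*

**Proof** By Lemma 5, $I(n)\sim Z(n)$ for every discount of index 0.

(1) By Theorem 9(1) we may assume $Z(n)\to\infty$. Put $u_1=1$. Given $u_i$, choose $n_i>2/u_i$ with $Z(n_iu_i)\ge(1-1/i)Z(n_i)$, and put $u_{i+1}=1/n_i$. In $J(n_i)/Z(n_i)$, the interval $(u_{i+1},u_i]$ has weight $(Z(n_iu_i)-Z(1))/Z(n_i)\to1$.

Let $X$ be uniform on $(0,1)$ and $f(x)=-x$, so that $U=X$. Set $Y=L-1$ on the intervals with even $i$, and $Y=0$ on the others. Then $J(n)/I(n)$ has both 0 and 1 as limit points.

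(2) Sufficiency is Theorem 9(1). For necessity, call an infinite set $\Lambda$ of positive integers *sparse* if each element is at least twice the preceding one. For such a set define

$$D_\Lambda(r)=\sum_{k\in\Lambda,\ k\ge r}\frac1k,\qquad\text{so that}\qquad Z(t)=\sum_{k\in\Lambda}\min(1,t/k)=\#(\Lambda\cap[1,t])+O(1).\tag{3}$$

Since $rD_\Lambda(r)\le2$ and $Z(n)\to\infty$, this discount is non-summable and has index 0. Writing $\bar m(u)=A(u)/u$, we have

$$J(n)=\sum_{k\in\Lambda,\ k\le n}\bar m(k/n)+O(1).$$

Both $O(1)$ terms lie in $[0,2]$.

Suppose the model is not regular. Let $\gamma_i$ alternate between the upper and lower limits of $\bar m$ at 0. We build $\Lambda$ in stages, starting with $n_0=1$. Before stage $i$ it has $s$ elements, all at most $n_{i-1}$.

Choose $i(s+1)$ points $v_a\in(0,1]$, with successive ratios at least 3, such that $|\bar m(v_a)-\gamma_i|<1/i$. The function $\bar m$ is continuous on $(0,1]$. So for large enough $n_i$, the integers $k_a=\lceil n_iv_a\rceil\le n_i$ exceed $2n_{i-1}$, have successive ratios at least 2, and satisfy $|\bar m(k_a/n_i)-\gamma_i|<1/i$. Add them to $\Lambda$.

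The resulting set is sparse, and $J(n_i)/Z(n_i)=\gamma_i+O(1/i)$. By Corollary 7(a), the model does not converge under $D_\Lambda$. ∎

**Remark:** The discount $1/(r\log(r+1))$ decays faster than $1/r$, but it has index 0 and satisfies $Z(\log n)=o(Z(n))$. It therefore has all the properties in parts (2) to (4) of Theorem 4. On the other hand, even $1/r$ fails to converge for some model that is not regular.

### 4.3 Analysis of Discount Functions without an Index

**Theorem 13** *Suppose $D$ has no index.*

*(1) Some coin model does not converge.*

*(2) If $L=2$, no monotone model converges.*

*(3) For any $L$, a monotone model and the random ranking (constant $f$) on the same distribution cannot both converge.*

Parts (2) and (3) rest on the following lemma.

**Lemma 14** *Let $\kappa$ be a finite positive measure on $(0,1]$ with uncountable support, and let $b\in(0,1]$. If $\int Z(nv)\,\kappa(dv)/Z(bn)$ converges, then $D$ has an index.*

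**Proof of Theorem 13** Summable discounts have index 0, so $Z(n)\to\infty$. Hence a model converges if and only if $J(n)/I(n)$ does.

(1) For a coin model this ratio is $pZ(n)/Z(pn)\in[p,1]$. If it converged for every $p$, Lemma 5 would give an index.

(2) For a monotone model, write $m(u)=\kappa([u,1])$, where $\kappa$ is the measure $-dm$ plus an atom of mass $m(1)$ at 1. Its non-atomic part is nonzero, so its support is uncountable. Fubini's theorem gives $J(t)=\int Z(tv)\,\kappa(dv)$. If $L=2$, then $I(t)=Z(p_1t)$, and convergence would contradict Lemma 14 with $b=p_1$.

(3) For the random ranking the ratio is $\mathbf E[V]Z(n)/I(n)\ge\mathbf EV>0$. If both ratios converged, then $J(n)/Z(n)$ would converge for the monotone model. This contradicts Lemma 14 with $b=1$. ∎

**Corollary 15** *Let $0<\alpha<1$. With binary labels, no monotone model converges under either of the discounts*

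$$D(r)=2^{-\lfloor\log_2\log_2(r+1)\rfloor},\qquad D(r)=2^{-\lfloor\alpha\log_2r\rfloor}.$$

**Proof** These discounts are within a factor 2 of $1/\log_2(r+1)$ and $r^{-\alpha}$. Hence $\log Z(t)/\log t$ has a positive limit, and by Lemma 5 any index would be positive. A positive index forces $D(n+1)/D(n)\to1$, whereas this ratio equals $1/2$ infinitely often. Apply Theorem 13(2). ∎

**Remark:** These discounts are of Type 2 and Type 3 in the sense of He et al. (2010). Their Theorems 5, 7 and 10(2)–(3) therefore do not hold in the stated generality. Their conclusions for the exact logarithm and the exact powers with $\alpha<1$ are correct, and are special cases of Theorem 8.

### 4.4 Summary

**Proof of Theorem 4** If $D$ has no index, all four convergence properties fail by Theorem 13(1). Here we use that a coin model is regular and that a single function forms a VC class.

If the index is positive, all four properties hold by Theorem 8, which also settles triviality. The three conditions on $Z$ hold by Lemma 5.

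Suppose the index is 0. Part (1) follows from Theorem 12(1), and part (2) from Theorem 9(1). The conditions in parts (3) and (4) are sufficient by Corollary 7 and Lemma 10.

If the condition in part (3) fails, the coin model oscillates by $\theta>0$ almost surely, by Theorem 9(2). If the class in Theorem 9(3) converges uniformly, then $Z(n)\to\infty$ and $M(f)=1/2$ for each $f$, by Theorem 9(1). Theorem 9(3) then forces $Z(\log n)=o(Z(n))$. ∎

## 5. Examples

### 5.1 The Three Thresholds Are Different

Let $t_1=10$ and $t_{j+1}=\exp(t_j^3)$. We use the discounts (3), which have index 0 and satisfy $Z(n)\to\infty$.

First take $\Lambda=\{\lceil t_j\rceil:j\ge1\}$. The interval $(\log\log n,n]$ contains a bounded number of its elements, so $\theta=1$. Every model covered by Theorem 9(2) then converges to $\gamma$ in probability, while almost surely its lower limit is 0 and its upper limit is 1.

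Next let $\Lambda$ consist of the powers of two in $\bigcup_j[t_j,t_j^2]$. For $t_j^2\le n<t_{j+1}^2$ we have $Z(n)\ge\log_2t_j-1$ and $Z(\log\log n)=O(\log\log t_j)$. Thus every regular model converges almost surely. However, for $n=\lceil t_{j+1}\rceil-1$ the interval $(\log n,n]$ misses $\Lambda$, so $Z(\log n)/Z(n)\to1$ along these sizes. Uniform convergence fails already for linear functions in the plane.

### 5.2 Binary Labels Are Needed in Theorem 13(2)

Put $\tau=\pi/\log4$, $z=\frac12+i\tau$, and $F(t)=t^{1/2}+\epsilon\,\mathrm{Re}\,t^z$, with $F(0)=0$. For small $\epsilon>0$, $F$ is increasing and concave. So $D(r)=F(r)-F(r-1)$ is a discount, and $Z(t)=F(t)+O(1)$. It has no index, because

$$\frac{Z(4t)}{Z(t)}=2\,\frac{1-\epsilon\cos(\tau\log t)}{1+\epsilon\cos(\tau\log t)}+o(1).$$

Take three labels with the usual gain $2^y-1$, so that $g_1=1/3$ and $g_2=2/3$ after scaling. Let $h(u)=(\min(4,u^{-1/2})-1)/3$, and set

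$$P(Y\ge1\mid U=u)=h(u),\qquad P(Y=2\mid U=u)=h(u)/4.$$

Then $m=h/2$, so the model is monotone. Also $p_1=4p_2$, and $\kappa(dv)=\frac1{12}v^{-3/2}dv$ on $[1/16,1]$. Since $16^{i\tau}=1$ and $4^z=-2$,

$$\int v^z\,\kappa(dv)=0,\qquad g_1p_1^z+g_2p_2^z=0.$$

The oscillating terms therefore cancel in both $J(t)$ and $I(t)$. Each is asymptotic to a positive multiple of $\sqrt t$, and this model converges.

## 6. Conclusion and Future Work

For i.i.d. documents with finitely many relevance levels, we have characterized the fixed nonincreasing discounts under which NDCG-type measures converge. Convergence for all models with a nontrivial limit holds exactly for indices strictly between 0 and 1. For regular models, index 0 is also allowed, and the mode of convergence is decided by the share of the total weight carried by the first $1$, $\log\log n$ or $\log n$ positions.

It would be useful to obtain similar characterizations for unbounded gains, and for measures such as expected reciprocal rank, whose position weights depend on the labels.

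## Appendix

### A.1 Proof of Lemma 5

If $D$ has index $\rho$, then (1) gives $tD(\lceil t\rceil)/Z(t)\to\rho$. Away from the integers, this quantity is the derivative of $\log Z(t)$ with respect to $\log t$. Integration gives both limits.

Conversely, for $0<u<1<v$, monotonicity of $D$ gives

$$\frac{Z(vn)-Z(n)}{v-1}\le nD(n)\le\frac{Z(n)-Z(un)}{1-u}.$$

Divide by $Z(n)$, let $n\to\infty$, and then let $u,v\to1$.

For the last claim, (1) extends the convergence from integer $n$ to real $t$, and taking reciprocals extends it to every $u>0$. The limit is a positive, monotone, multiplicative function of $u$, and is therefore a power. ∎

### A.2 Proof of Lemma 6

Suppose the partial sums $s_k=a_1+\dots+a_k$ of a real sequence satisfy $|s_k|\le\epsilon k$ for $K\le k\le n$, where $0\le K<n$. Summation by parts gives

$$\sum_{K<r\le n}D(r)a_r=-D(K+1)s_K+\sum_{K<k<n}\big(D(k)-D(k+1)\big)s_k+D(n)s_n.$$

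Since $KD(K+1)\le Z(K)$, it follows that

$$\Big|\sum_{K<r\le n}D(r)a_r\Big|\le\epsilon\big(Z(n)-Z(K)+2KD(K+1)\big)\le2\epsilon Z(n).\tag{4}$$

It therefore suffices to bound $\big|\sum_{r\le k}V_{(r)}-nA(k/n)\big|$ by $\epsilon k$ for all $K\le k\le n$.

Put $W_n(u)=\sum_{i\le n}V_i\mathbf 1\{U_i\le u\}$, and let $W_n^0(u)$ be the same sum with each $V_i$ replaced by 1. The set of the top $k$ documents and the set $\{i:U_i\le k/n\}$ are nested. Hence

$$\Big|\sum_{r\le k}V_{(r)}-nA(k/n)\Big|\le\big|W_n(k/n)-nA(k/n)\big|+\big|W^0_n(k/n)-k\big|.\tag{5}$$

If $W$ is a sum of independent $[0,1]$-valued variables with $\mathbf EW\le2k$, and $0<\eta\le1$, Bernstein's inequality gives

$$P\{|W-\mathbf EW|>\eta k\}\le2e^{-\eta^2k/5}.\tag{6}$$

(a) Take $\eta=\epsilon/2$. The probability that (5) exceeds $\epsilon k$ for some $k\in[K,n]$ is at most $\sum_{k\ge K}4e^{-\epsilon^2k/20}$. This tends to zero as $K\to\infty$.

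(b) We use the standard blocking argument for ratios of empirical distribution functions (see Wellner, 1978). Put $\eta=\epsilon/10$ and $n_j=\lceil(1+\eta)^j\rceil$, so that $n_{j+1}\le(1+2\eta)n_j$ for large $j$. For $n_j\le n\le n_{j+1}$,

$$W_{n_j}(k/n_{j+1})\le W_n(k/n)\le W_{n_{j+1}}(k/n_j),$$

and the three means are ordered in the same way. The function $A$ is 1-Lipschitz on $[0,\infty)$ with $A(0)=0$. So the outer means are at most $2k$, and they differ by at most

$$k(n_{j+1}/n_j-1)+k(1-n_j/n_{j+1})\le4\eta k.$$

The same holds for $W^0$.

By (6), outside an event of probability $O(j^{-2})$, the four outer sums are within $\eta k$ of their means for every $k\ge10\eta^{-2}\log j$. Then (5) is at most $10\eta k=\epsilon k$ for these $k\le n$ and all $n\in[n_j,n_{j+1}]$. Since $\log j\sim\log\log n$, the Borel–Cantelli lemma proves the claim with $C=20\eta^{-2}$.

(c) We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved by Cortes et al. (2013, Section 3). Consider a countable class of sets with growth function $\Pi$, and let $\hat n(\Gamma)$ count the sample points in $\Gamma$. With probability at least $1-2\delta$, every $\Gamma$ in the class satisfies

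$$|\hat n(\Gamma)-nP(\Gamma)|\le2\sqrt{\max\{\hat n(\Gamma),nP(\Gamma)\}\,\log\big(4\Pi(2n)/\delta\big)}.$$

We apply this to the sets $\{U\le u,\ Y\ge l\}$, for $f\in\mathcal F$, rational $u\in(0,1]$ and $0\le l\le\ell$. Up to a null set, $\{U\le u\}$ is the whole space or has the form $\{f>s\}\cup(\{f\ge s\}\cap\{\xi\le v\})$. On a finite sample, $\{f>s\}$ agrees with some $\{f\ge s'\}$. So $\Pi$ is polynomially bounded, by Sauer's lemma.

Take $\delta=n^{-2}$. There is a constant $C'$ such that, almost surely for large $n$, every deviation is at most $\sqrt{C'\max\{\hat n(\Gamma),nP(\Gamma)\}\log n}$.

Let $C=8C'/\epsilon^2$, $k\ge C\log n$ and $u=k/n$, so that $nP(\Gamma)\le k$. If $\hat n(\Gamma)>2k$, the bound would give $\hat n(\Gamma)<4C'\log n\le k$, a contradiction. Thus the deviation is at most $\sqrt{2C'k\log n}\le\epsilon k/2$.

Finally, $W_n^0(u)$ is the count for $l=0$, and $W_n(u)$ is the convex combination of the other counts with weights $g_l$. Hence (5) is at most $\epsilon k$ for all $f\in\mathcal F$. ∎

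### A.3 Proof of Lemma 10

By Lemma 5 and the proof of Corollary 7, $N_n\sim I(n)\sim Z(n)$ almost surely. Let $\omega(\delta)=\sup_{0<u\le\delta}|A(u)/u-\gamma|$, where for a class the supremum is also over $f$.

For $k\le\delta n$, the $k$th partial sum of $m_{n,r}-\gamma$ has absolute value at most $\omega(\delta)k$. For any integer sequence $K=o(n)$ and large $n$, (4) therefore gives

$$\Big|\sum_{K<r\le n}D(r)(m_{n,r}-\gamma)\Big|\le2\omega(\delta)Z(n)+Z(n)-Z(\lfloor\delta n\rfloor).$$

Let $n\to\infty$ and then $\delta\to0$. By Lemma 5 the left side is $o(Z(n))$. The case $K=0$ gives $J(n)/I(n)\to\gamma$.

Now fix $\epsilon$ and take $K$ from Lemma 6(b), or from Lemma 6(c) for a class. The numerator of $M$ equals

$$\gamma Z(n)+\sum_{r\le K}D(r)(V_{(r)}-\gamma)+R_n(K)+o(Z(n)).$$

The ratio $K/k_n$ tends to a positive constant, so $|Z(K)-Z(k_n)|=o(Z(n))$ by Lemma 5. We may thus replace $K$ by $k_n$ in the sum. Almost surely, the absolute error in (2) has upper limit at most $2\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

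### A.4 Proof of Lemma 11

Choose $q\in(0,1)$ with $P(U\le u,\,Y=y)\ge qu$ for all small $u$. Put

$$c=\frac1{2(2+\log(1/q))},\qquad k=\lfloor c\log\log T\rfloor,\qquad b=\lceil(\log T)^2\rceil.$$

Consider the integers $j$ with $\sqrt T\le b^j\le T$. Their number is asymptotic to $\log T/(4\log\log T)$.

Block $j$ consists of the $s_j=b^j-b^{j-1}$ documents with indices in $(b^{j-1},b^j]$. Put $u_j=k/s_j$, which tends to zero uniformly in these $j$. Let $E_j$ be the event that exactly $k$ documents of block $j$ have $U\le u_j$, and that all of them have label $y$. For large $T$,

$$P(E_j)\ge\binom{s_j}k(qu_j)^k(1-u_j)^{s_j}\ge q^ke^{-2k}\ge(\log T)^{-1/2}.$$

These events are independent, so one of them occurs with probability tending to one.

The probability that one of the first $b^{j-1}$ documents has $U\le u_j$ is at most $k/(b-1)$. The sum of these bounds over $j$ tends to zero. When $E_j$ occurs and no such earlier document exists, $n=b^j$ has the required property. ∎

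### A.5 Proof of Lemma 14

We use the following form of the theorem of Deny (1960).

> Let $\sigma$ be a finite positive measure on $\mathbb R$ whose support is not contained in a discrete subgroup. Every continuous $\psi\ge0$ satisfying $\psi(x)=\int\psi(x+y)\,\sigma(dy)$ for all $x$ is a nonnegative linear combination of the functions $e^{\lambda x}$, $\lambda\in\mathbb R$, for which $\int e^{\lambda y}\sigma(dy)=1$.

By strict convexity, there are at most two such exponents $\lambda$.

Let $c$ be the limit in the hypothesis. By (1), $0<c<\infty$, and the limit also holds along real $t$. The functions $\varphi_t(u)=Z(tu)/Z(t)$ are concave and satisfy the bounds (1). So every sequence $t_k\to\infty$ has a subsequence along which they converge locally uniformly on $(0,\infty)$. By dominated convergence, each limit $\varphi$ satisfies

$$\int\varphi(xv)\,\kappa(dv)=c\,\varphi(bx)\qquad(x>0).$$

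Apply Deny's theorem to $\psi(x)=\varphi(e^x)$, with $\sigma$ the image of $\kappa/c$ under $v\mapsto\log(v/b)$. The support of $\sigma$ is uncountable, and $\sigma$ does not depend on the subsequence.

If there is only one exponent, every limit is the same power, and Lemma 5 applies. Otherwise there are fixed $\lambda_1<\lambda_2$ such that every limit has the form

$$\varphi(u)=au^{\lambda_1}+(1-a)u^{\lambda_2},\qquad0\le a\le1.$$

The function $Q(x)=\varphi(2x)/\varphi(x)$ takes values in $[2^{\lambda_1},2^{\lambda_2}]$. It is strictly increasing if $0<a<1$, and otherwise it is constantly equal to an endpoint.

We claim that the continuous function $q(t)=Z(2t)/Z(t)$ converges. Its limit points lie in $[2^{\lambda_1},2^{\lambda_2}]$. If it does not converge, choose $w<w'$ strictly between its lower and upper limits. There are then intervals $[s_k,t_k]$ with $s_k\to\infty$ such that

$$q(s_k)=w',\qquad q(t_k)=w,\qquad q\le w'\ \text{ on }[s_k,t_k].$$

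Pass to a subsequence along which $\varphi_{s_k}\to\varphi$ and $x_k=\min(2,t_k/s_k)\to x\in[1,2]$. Since $Q(1)=w'$ is not an endpoint, $Q$ is strictly increasing. But $Q(x)=\lim q(s_kx_k)\le w'$, so $x=1$. Then $s_kx_k=t_k$ for large $k$, which gives $Q(1)=w$, a contradiction.

Hence $q$ converges, and every limit $\varphi$ has $Q\equiv\lim q$. So every limit equals $u^\rho$, where $2^\rho=\lim q$. By Lemma 5, $D$ has index $\rho$. ∎
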